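# Beyond the Stability Boundary, Guidance Schedules Are Universal Approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-Free Guidance (CFG) is often run with a time-dependent weight. For Gaussian mixtures, the Euler update is known to lose stability once this weight passes a time-dependent boundary. We ask what the sampler can output when the schedule is allowed past that boundary. The mixture, the class and the exact scores are fixed, and the schedule is one scalar sequence shared by all seeds.

For collinear mixtures with an interior target class, we identify two thresholds. Below the first, all samplers share one Lipschitz constant. Above it, the output can split. If the schedule may exceed the second by any margin, in any short time window, then the seed-to-sample map can approximate **every measurable function** into an explicit interval. The only obstruction is mirror symmetry of the mixture, which forces the function to be odd.

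In any dimension, for almost every shared-covariance mixture with an interior target, unrestricted schedules approximate every measurable map $\mathbb R^d\to\mathbb R^d$, and hence every distribution. The proofs rest on a result about optimization: gradient descent on one fixed generic convex function is a universal approximator through its step sizes alone.

## 1 Introduction

Classifier-free guidance [Ho and Salimans, 2022] samples with the score

$$s_{\rm uncond}+\omega(t)\,(s_{\rm cond}-s_{\rm uncond}).$$

The schedule $\omega(t)\ge1$ is usually viewed as a control that trades diversity for alignment with the condition. For collinear Gaussian mixture models (GMMs), Qiu et al. [2026] reduce the guided Euler step to a scalar map and distinguish Convergence, Mixed and Divergence regimes. They prove that the step is non-expansive below a boundary that depends on time and is inversely proportional to the step length. Their classification describes individual steps and leaves open what a sequence of unstable steps can do. This leads to our question:

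*Which outputs can a guidance schedule produce once it is allowed to cross the stability boundary?*

One would expect very few. The schedule does not see the sample, and each step moves along a prescribed field that points toward higher class probability. In continuous time, the collinear sampler is increasing and 1-Lipschitz for every schedule. We show that the discrete sampler can nevertheless approximate arbitrary functions of its seed.

### 1.1 Our Contribution

**An exact threshold for splitting.** For every collinear mixture with an interior target, we find the threshold at which an output with disconnected support first becomes reachable. Below it, a single Lipschitz bound holds for all schedules and all numbers of steps.

**Universality in the Divergence regime.** Any excess over the divergence threshold allows the schedule to approximate all functions, or all odd functions, into an explicit interval. For symmetric mixtures, this threshold is also necessary.

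**General mixtures and gradient descent.** Without collinearity, generically, $k$ unstable directions give all distributions on a $k$-dimensional disc. Unrestricted schedules give all maps of $\mathbb R^d$. Both statements follow from a theorem on step-size schedules for a fixed convex function.

## 2 Related Work

Wu et al. [2024] and Chidambaram et al. [2024] analyze guidance in mixture models. In particular, Wu et al. show that strong discretized guidance can split the central component of a symmetric three-component GMM. Zhang [2026] derives step-size thresholds for a linear Gaussian model. Other work restricts or optimizes the schedule [Kynkäänniemi et al., 2024, Chen et al., 2026].

At a fixed time, a guided step is a gradient step on a log-sum-exp function. Meng et al. [2024] study cycles and period doubling for constant steps on logistic regression. Meng et al. [2025] observe that, in one dimension, excluding 2-cycles makes the gradient norm decrease. We use that observation in Theorem 4.2(a) and (b). Schedules containing unstable steps have been used for acceleration [Agarwal et al., 2021], and gradient methods can simulate computations when the data are designed for the purpose [Chatziafratis et al., 2019]. Here the objective is given in advance.

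Universality by composition is known for designed families of vector fields or flow maps [Cuchiero et al., 2020, Cai, 2024], and for narrow networks with free affine layers. From the latter we borrow two ideas: extracting a square by rescaling a nonlinearity [Kidger and Lyons, 2020], and encoding several coordinates in one [Park et al., 2021]. We also use the classical Koenigs and Poincaré limits [Milnor, 2006]. Our setting has one prescribed field, nonnegative scalar coefficients, and no affine layers or extra coordinates.

The closest results are the splitting example of Wu et al. and the regime classification of Qiu et al. To our knowledge, neither the outputs reachable by guidance schedules nor universality through step sizes alone has been established before.

## 3 Preliminaries

**Guided sampler.** The forward process is $dX_t=f(t)X_t\,dt+g(t)\,dB_t$ on $[0,T]$, with $f,g$ continuous and $g>0$. Thus $X_t\mid X_0\sim\mathcal N(\gamma_tX_0,\sigma_t^2I)$. The data distribution is $\sum_{i=1}^K\pi_i\mathcal N(\mu_i,\Sigma)$, with $K\ge2$, positive weights, distinct means and $\Sigma\succ0$. The target class is $y$. Put

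$$\Sigma_t=\gamma_t^2\Sigma+\sigma_t^2I,\qquad z=\Sigma_t^{-1/2}(x-\gamma_t\mu_y),\qquad \mu'_{t,i}=\gamma_t\Sigma_t^{-1/2}(\mu_i-\mu_y).$$

In these coordinates the conditional drift vanishes [Qiu et al., 2026, Lemma 4.1]. An Euler step of length $\delta$ for the guided probability flow ODE is

$$\Phi_{t,h}(z)=z-hG_t(z),\qquad G_t(z)=\Sigma_t^{-1}\sum_ip_{t,i}(z)\mu'_{t,i},\qquad h=\tfrac12g^2(t)\,\delta\,(\omega(t)-1),\tag{1}$$

where $p_{t,i}(z)\propto\pi_i\exp(\langle z,\mu'_{t,i}\rangle-\|\mu'_{t,i}\|^2/2)$. The *sampler* $S$ composes these maps at the times $t_n=T-n\delta$, for $0\le n<N$ and $\delta=T/N$. It is applied to a seed $Z\sim\mathcal N(0,I)$.

**Definition 3.1.** A *cap* is a continuous function $H:[0,T]\to[0,\infty)$, or $H\equiv\infty$. A sampler is *admissible* if $0\le h_n\le H(t_n)$ at every step, that is,

$$0\le\omega(t_n)-1\le\frac{2H(t_n)}{g^2(t_n)\,\delta}.$$

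A measurable map $F$ is *realizable* if, for every $\varepsilon>0$, some admissible sampler, with some $N$, satisfies

$$\mathbb P(\|S(Z)-F(Z)\|>\varepsilon)<\varepsilon.$$

A distribution is *reachable* if it is a weak limit of output distributions of admissible samplers.

A cap has the same $1/\delta$ form as the stability boundary. Realizable maps are closed under convergence in probability.

**Lemma 3.2 (Freezing time).** *Let $T\ge\tau_1\ge\dots\ge\tau_n\ge0$ and $0\le h_j<H(\tau_j)$. Then $\Phi_{\tau_n,h_n}\circ\dots\circ\Phi_{\tau_1,h_1}$ is realizable.*

*Proof.* Choose $n$ distinct grid times, in decreasing order, that converge to $\tau_1,\dots,\tau_n$ as $N\to\infty$. Use $h_1,\dots,h_n$ at those times and $\omega=1$ elsewhere. The other steps are the identity, and (1) is continuous in $t$. ∎

**Analytical setting.** Section 4 uses the setting of Qiu et al.

**Assumption 3.3.** There is a unit vector $\hat\mu$ with $\mu_i-\mu_y=l_i\hat\mu$ for all $i$, and $\Sigma\hat\mu=\lambda\hat\mu$.

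Only $v=\langle z,\hat\mu\rangle$ then moves, so we treat $Z$, $S$ and $G_t$ as scalar. With $V_t=\gamma_t^2\lambda+\sigma_t^2$ and $a_t=\gamma_t/\sqrt{V_t}$,

$$G_t(v)=\frac{a_t}{V_t}\sum_ip_{t,i}(v)\,l_i,\qquad p_{t,i}(v)\propto\pi_ie^{a_tl_iv-a_t^2l_i^2/2}.\tag{2}$$

The field is bounded and analytic, with $G_t'=(a_t^2/V_t)\operatorname{Var}_{p_t(v)}(l)>0$. The function $a_t$ is positive and strictly decreasing.

The target is *interior* if the $l_i$ take both signs. The mixture is *symmetric* if $\sum_i\pi_i\delta_{l_i}$ is invariant under $l\mapsto-l$.

## 4 Expressive Power of the Three Regimes

### 4.1 Two Thresholds

For an interior target, let $v_c(t)$ be the zero of $G_t$. For $0<r<\bar r_t:=\min(\sup G_t,-\inf G_t)$, define

$$v_t^\pm(r)=G_t^{-1}(\pm r),\qquad \chi_t(r)=\frac{v_t^+(r)-v_t^-(r)}{r}.$$

The step $\Phi_{t,h}$ exchanges $v_t^+(r)$ and $v_t^-(r)$ exactly when $\chi_t(r)=h$. Also, $\chi_t(r)\to\infty$ as $r\uparrow\bar r_t$.

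**Definition 4.1.** The *cycle threshold* and the *divergence threshold* are

$$h_{\rm cyc}(t)=\inf_r\chi_t(r),\qquad h_{\rm div}(t)=\chi_t(0^+)=\frac2{G_t'(v_c(t))}.$$

By the mean value theorem, $2/\sup_vG_t'(v)\le h_{\rm cyc}(t)\le h_{\rm div}(t)$. Thus the non-expansive steps of Qiu et al. never exceed either threshold.

### 4.2 From Lipschitz Maps to Arbitrary Maps

**Theorem 4.2.** *(Proof in App. A.3) Under Assumption 3.3, let the target be interior and the cap finite.*

**(a) Convergence.** *If $H(t)<h_{\rm cyc}(t)$ for all $t$, there is a constant $L$ such that every admissible sampler, for every $N$, is $L$-Lipschitz. Every reachable distribution has connected support.*

**(b) Mixed.** *If $H(t)>h_{\rm cyc}(t)$ for some $t$, a distribution supported on finitely many points, at least two, is reachable. However, if the mixture is symmetric and $H(t)<h_{\rm div}(t)$ for all $t$, there is $\rho>0$ such that every realizable $F$ satisfies $|F(z)|\le|z|$ for almost every $|z|\le\rho$.*

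**(c) Divergence.** *Suppose $H(t_*)>h_{\rm div}(t_*)$ for some $t_*<T$. Let $r_*$ be the smallest positive root of $\chi_{t_*}(r)=H(t_*)$, and put*

$$J=[v^-_{t_*}(r_*),\,v^+_{t_*}(r_*)].$$

*If the mixture is not symmetric, every measurable $F:\mathbb R\to J$ is realizable. If it is symmetric, such an $F$ is realizable exactly when it is odd almost everywhere.*

In particular, (c) makes every distribution on $J$ reachable, or every symmetric one. The cap may vanish outside an arbitrarily short window around $t_*$.

*Proof Sketch.* Part (c) has three stages.

1. Small steps compress most seeds injectively into a tiny neighborhood of the equilibrium.
2. A step that nearly cancels the linear term exposes the first nonlinear Taylor term. After rescaling, such steps implement every map $u\mapsto\alpha u+\beta u^m$. Compositions of these maps approximate arbitrary functions on a half-line, in probability.
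3. Repeated unstable steps magnify the result to a fixed size.

The magnification is nonlinear, but it converges to a locally invertible map, which can be compensated for in the second stage.

Removing the cap gives the following statement, which also covers targets at the edge of the mixture.

**Theorem 4.3.** *(Proof in App. A.4) Under Assumption 3.3, let $H\equiv\infty$.*

**(a)** *For an interior target, all measurable $F:\mathbb R\to\mathbb R$ are realizable if the mixture is not symmetric. Exactly the odd ones are realizable if it is symmetric.*

**(b)** *If all $l_i\ge0$, every sampler satisfies $S(z)\le z$. Nevertheless, for every measurable $F$ there are samplers $S_n$ and constants $c_n$ such that $S_n(Z)-c_n\to F(Z)$ in probability.*

### 4.3 The Symmetric 3GMM

Take equal weights, means $0,\pm l\hat\mu$, covariance $I$, the central target, and the VP process with $\beta=2$. Put $l_t=e^{-t}l$ and $M_t=e^{l_t^2/2}$. Then $h=\delta(\omega-1)$, and Definition 4.1 gives

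$$h_{\rm cyc}(t)=\frac1{l_t^2}\inf_{u>0}\frac{u(M_t+2\cosh u)}{\sinh u},\qquad h_{\rm div}(t)=\frac{M_t+2}{l_t^2}.$$

After division by $\delta$, these are the two regime thresholds of Qiu et al. [2026, Section 4.3 and App. A.6]. If $M_t\le4$, comparison of Taylor coefficients gives $u(M_t+2\cosh u)\ge(M_t+2)\sinh u$, so the thresholds coincide. Theorem 4.2 therefore yields a direct transition.

**Corollary 4.4.** *Let $l^2\le4\log2$, and allow all schedules with*

$$0\le\omega(t)-1\le\frac{c\,(M_t+2)}{\delta l_t^2}.$$

*If $c<1$, every reachable distribution is a Lipschitz image of a Gaussian. If $c>1$, every symmetric distribution on some interval $[-b,b]$, with $b>0$, is reachable.*

### 4.4 Implication for Schedule Design

For an asymmetric mixture with an interior target, an unrestricted schedule can reproduce a different class, the whole mixture, or a distribution unrelated to the data. A good objective value found by unrestricted schedule search on fine grids therefore need not reflect what the scores encode. Keeping the cap below $h_{\rm cyc}$ restores a Lipschitz bound that does not deteriorate with the number of steps.

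## 5 Beyond Collinear Mixtures

The mechanism uses only a few derivatives at the equilibrium.

**Theorem 5.1 (Step sizes are universal).** *(Proof in App. A.2) Let $\psi:\mathbb R^d\to\mathbb R$ be convex and real-analytic, with Lipschitz gradient and minimizer $0$. Assume*

$$\nabla^2\psi(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_1>\dots>\lambda_d>0,\qquad\partial_i\partial_j^2\psi(0)\ne0\ \text{ for all }i,j.$$

*Let $X$ have a density, let $H\in(0,\infty]$, and put $k=\#\{i:H\lambda_i>2\}$. Consider finite runs of gradient descent from $X$, with deterministic step sizes in $[0,H)$.*

**(a)** *If $k\ge1$, there is an embedded $k$-dimensional disc through $0$ on which every distribution is a weak limit of distributions of last iterates.*

**(b)** *If $k=d$, there is a neighborhood of $0$ such that, for every measurable $F$ with values in it, $F(X)$ is a limit in probability of last iterates.*

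**(c)** *If $H=\infty$, the conclusion of (b) holds for every measurable $F:\mathbb R^d\to\mathbb R^d$.*

*The disc and the neighborhood do not depend on $X$. For $d=1$, the third-derivative condition may be replaced by the conditions that $\psi$ is not quadratic and $X$ has constant sign.*

**Theorem 5.2.** *(Proof in App. A.5) Fix $d\ge2$, $K$, $\Sigma$ and $t_*$. Consider the weights and means for which $\mu_y$ lies in the interior of the convex hull of the means. For Lebesgue-almost every such choice, $G_{t_*}$ has a unique zero $z_c$, and its Jacobian there has distinct positive eigenvalues. Let $k$ be the number of eigenvalues exceeding $2/H(t_*)$.*

**(a)** *If $k\ge1$, every distribution on some $k$-dimensional disc through $z_c$ is reachable.*

**(b)** *If $k=d$, every measurable map into some neighborhood of $z_c$ is realizable.*

**(c)** *If $H\equiv\infty$, every measurable $F:\mathbb R^d\to\mathbb R^d$ is realizable.*

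For isotropic $\Sigma$, the interior condition is necessary in (c). If it fails, some $e\ne0$ has $\langle e,\mu_i-\mu_y\rangle\ge0$ for all $i$. Then (1) gives $\langle e,S(z)\rangle\le\langle e,z\rangle$ for every sampler.

## 6 Conclusion

The stability thresholds of guidance also govern what a schedule can express. In the collinear setting, outputs are uniformly Lipschitz below the cycle threshold and can split above it. Beyond the divergence threshold they are arbitrary on an interval, up to symmetry. This last phenomenon extends to generic mixtures in every dimension, and to gradient descent on a fixed convex function.

**Limitations and Future Work.** Our universality theorems are existence results. We give no bound on the number of steps and report no experiments. The schedules are finely tuned and, like the boundary itself, use weights of order $1/\delta$. We do not treat caps that only touch a threshold, and we do not determine all realizable maps in the Mixed regime. Approximation rates, learned scores and stochastic samplers remain open.

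# Appendix

## A Proofs and Detailed Derivations

We write $P^{\circ n}$ for the $n$-th iterate of $P$.

### A.1 Compositions of Binomials

For an integer $m\ge2$, let $\mathcal C_m$ be the set of finite compositions of maps $u\mapsto\alpha u+\beta u^m$, with $\alpha,\beta\in\mathbb R$.

**Lemma A.1.** *Let $U$ be a random variable with $U>0$ almost surely. If $m=2$, it suffices that $U\ne0$ almost surely. For every measurable $\varphi$, there are $P_n\in\mathcal C_m$ with $P_n(U)\to\varphi(U)$ in probability.*

*Proof.* Approximate $\varphi$ in probability by a continuous function, and cut its domain at non-atoms of $U$. It then suffices to approximate prescribed constants uniformly on finitely many disjoint compact intervals that avoid $0$.

Put $\Gamma(u)=(mu-u^m)/(m-1)$. This map is strictly increasing on $[0,1]$, fixes both endpoints, satisfies $\Gamma(u)>u$ between them, and has $\Gamma'(1)=0$.

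We may assume that all the intervals are positive. Indeed, if $m=2$, first scale them into $(-1,1)$. The map $\Gamma(u)=2u-u^2$ is increasing on $(-\infty,1]$. Its iterates keep the positive intervals in $(0,1)$ and send the negative ones below $-1$. Squaring then gives disjoint positive intervals.

**A map with two attractors.** Let

$$Q_\theta(u)=\Gamma(\theta u+(1-\theta)u^m).$$

The polynomial $(m-1)(Q_0(u)-u)=-(m-1)u+mu^m-u^{m^2}$ has at most two positive roots, counted with multiplicity, by Descartes' rule. It is negative just above $0$ and positive just below $1$. Its roots in $[0,1]$ are therefore $0$, $1$ and one interior point, all simple.

This persists for small $\theta>0$. Fix such a $Q=Q_\theta$, with interior fixed point $c$ and

$$\rho=Q'(0)=\frac{\theta m}{m-1}\in(0,1).$$

We have $Q'>0$ on $[0,1)$ and $Q'(1)=0$.

On compact subsets of $[0,c)$, the iterates tend to $0$ geometrically. Hence

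$$(\rho^{-n}Q^{\circ n})'(u)=\prod_{j<n}\frac{Q'(Q^{\circ j}(u))}{\rho}$$

converges locally uniformly to a positive function. Thus $\rho^{-n}Q^{\circ n}\to\kappa$, where $\kappa$ is continuous and strictly increasing, with $\kappa(0)=0$. On compact subsets of $(c,1]$, the iterates tend to $1$, and $Q'(1)=0$ gives $1-Q^{\circ n}=o(\rho^n)$.

For any $x\in\mathbb R$, put $R_n(u)=\rho^{-n}u-(\rho^{-n}-x)u^m$. Then $R_n(1)=x$, and $R_n$ is $O(\rho^{-n})$-Lipschitz on $[0,1]$. Consequently, locally uniformly,

$$R_n\circ Q^{\circ n}\longrightarrow\begin{cases}\kappa&\text{on }[0,c),\\ x&\text{on }(c,1].\end{cases}\tag{3}$$

The function $\kappa$ does not depend on $x$.

**Induction on the intervals.** Let $I_0<\dots<I_k$ be disjoint positive compact intervals. We claim that the values $y_0=1$ and any $y_1,\dots,y_k\in(0,1)$ can be approximated on them.

For $k=0$, scale into $(0,1)$ and iterate $\Gamma$. For $k\ge1$, the same operations place all the intervals in $(c,1)$, preserving their order. Choose $\xi$ in the gap between the last two and multiply by $c/\xi$. Now $I_0,\dots,I_{k-1}$ lie in $(0,c)$, and $I_k$ lies in $(c,1)$.

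By induction, choose $P\in\mathcal C_m$ that is within $\varepsilon<1-y_k$ of $y_i$ on $\kappa(I_i)$, for all $i<k$. Since $P(0)=0$ and $P>y_k$ on $\kappa(I_0)$, some $x$ has $P(x)=y_k$. With this $x$, the maps $P\circ R_n\circ Q^{\circ n}$ prove the claim, by (3).

For arbitrary target values, add an auxiliary interval $I_0$ to the left of the given ones. For large $C$, the image of $(0,1)$ under $C(u-2u^m)$ contains all the targets. Approximate their preimages and compose with this map. ∎

### A.2 Proof of Theorem 5.1

A *word* is a finite composition of steps $x\mapsto x-h\nabla\psi(x)$ with $0\le h<H$. Every word fixes $0$. Its derivative there, called its *linear part*, is diagonal.

Assume $k\ge1$ and let $E=\operatorname{span}(e_1,\dots,e_k)$. Every positive step contracts $E^\perp$ to first order. Put $m=2$, except in the one-dimensional variant, where $m$ is the degree of the first nonlinear Taylor term of $\psi'$.

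We may assume that $X$ is bounded, by conditioning on an event of probability arbitrarily close to one. The disc constructed in Step 5 is unaffected by this.

**Step 1: linear parts.** For small $\theta\in\mathbb R^k$, let $W_\theta$ consist of the steps $(1-\theta_i)/\lambda_i$, $i\le k$, in a fixed order. These are allowed because $1/\lambda_i<H/2$. The entries of its linear part on $E$ are

$$\theta_i\prod_{j\le k,\ j\ne i}\left(1-(1-\theta_j)\frac{\lambda_i}{\lambda_j}\right).$$

As a function of $\theta$, this vector vanishes at $0$ and has invertible Jacobian there. Hence every small diagonal matrix $D$ on $E$ occurs, with $\theta=O(\|D\|)$.

A step of size $h\in(2/\lambda_k,H)$ expands every coordinate of $E$. Composing with its powers, we obtain every diagonal matrix on $E$. Composing further with powers of a nontrivial word whose linear part on $E$ is $I$, we obtain for every diagonal $D$ a word $L_D$ with linear part

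$$D\oplus D^\perp,\qquad\|D^\perp\|\le\tfrac14.$$

**Step 2: zooming in.** Let $\mathcal S$ be the set of $E$-valued random vectors $U$ such that

$$W_n(X)/s_n\to U\quad\text{in probability}$$

for some words $W_n$ and positive numbers $s_n\to0$. A diagonal argument shows that $\mathcal S$ is closed under convergence in probability. Applying $L_D$ shows that it is closed under multiplication by diagonal matrices.

Put $C=L_{I/2}$. On a small complex ball about $0$, we have $\|C(x)\|\le(\frac12+O(\|x\|))\|x\|$, and therefore $C^{\circ n}(x)=O(2^{-n}\|x\|)$. The maps $\kappa_n=2^nC^{\circ n}$ satisfy

$$\kappa_{n+1}(x)=(I\oplus2D^\perp)\kappa_n(x)+O(2^{-n}\|x\|^2).$$

They converge uniformly to an analytic $E$-valued map $\kappa$, whose derivative at $0$ is the projection onto $E$. Near $0$, this map is a submersion, and it is a diffeomorphism if $k=d$.

A sufficiently small positive gradient step is a non-expansive diffeomorphism. Its iterates tend to $0$, uniformly on bounded sets. Some iterate $W$ therefore maps $X$ into the neighborhood just described. It follows that

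$$U^0=\kappa(W(X))\in\mathcal S.$$

The vector $U^0$ has a density on $E$, and it determines $X$ if $k=d$. In the one-dimensional variant it has constant sign, which we may take to be positive.

**Step 3: nonlinear operations.** Let $\mathcal Q:E\to E$ be the $E$-component of the degree-$m$ Taylor term of the word $W_\theta$ at $\theta=0$, restricted to $E$. We claim that, for every diagonal $A$,

$$U\in\mathcal S\quad\Longrightarrow\quad AU+\mathcal Q(U)\in\mathcal S.\tag{4}$$

Write $s=s_n$. After passing to a subsequence, we have $W_n(X)=s(U+o(1))$ almost surely. Choose $\theta=O(s^{m-1})$ so that $W_\theta$ has linear part $s^{m-1}A$ on $E$. By Taylor's theorem, the $E$-component after applying $W_\theta$ is

$$s^m\bigl(AU+\mathcal Q(U)+o(1)\bigr),$$

and the $E^\perp$-component is $o(s)$. This proves (4) if $k=d$.

If $k<d$, then $m=2$. Apply $L_I$ another $p=\lceil\log_2(1/s)\rceil$ times. Let $\xi_i$ be the $E$-component and $b_i$ the norm of the other component after $i$ applications. Near $0$,

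$$\|\xi_{i+1}-\xi_i\|\le c(\|\xi_i\|^2+b_i^2),\qquad b_{i+1}\le b_i/2+c\|\xi_i\|^2.$$

Induction gives $\xi_i=O(s^2)$ and $b_i\le2^{-i}b_0+O(s^4)$ for $i\le p$. Thus

$$\|\xi_p-\xi_0\|=O(b_0^2+ps^4)=o(s^2),\qquad b_p=o(s^2),$$

which proves (4).

Next, for any $i,j\le k$, the steps of $W_\theta$ can be ordered so that $\mathcal Q_i(e_j)\ne0$. In dimension one this follows from the definition of $m$. Otherwise, first use the steps with indices outside $\{i,j\}$. They take a small multiple of $e_j$ to $\sigma e_j+O(\sigma^2)$, where $\sigma$ is a fixed nonzero multiple of the input coefficient.

Write $\psi_{ijj}=\partial_i\partial_j^2\psi(0)$. The step $1/\lambda_i$ makes the $i$-th coordinate equal to $-\psi_{ijj}\sigma^2/(2\lambda_i)+O(\sigma^3)$. This settles the case $i=j$. If $i\ne j$, the final step $1/\lambda_j$ changes the coefficient of $\sigma^2$ to

$$-\frac{\psi_{ijj}}2\left[\frac{1-\lambda_i/\lambda_j}{\lambda_i}+\frac{(1-\lambda_j/\lambda_i)^2}{\lambda_j}\right]=-\frac{\psi_{ijj}(\lambda_j-\lambda_i)}{2\lambda_i^2}\ne0.$$

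Apply (4), with matrix $D_2^{-1}AD_1^{-1}$, between invertible diagonal maps $D_1$ and $D_2$. This gives $AU+D_2\mathcal Q(D_1U)\in\mathcal S$. Let $D_1\to e_je_j^\top$, and let $D_2$ tend to a multiple of $e_ie_i^\top$. We conclude that $\mathcal S$ is closed under all maps

$$u\longmapsto Au+\beta u_j^me_i,\qquad A\text{ diagonal},\quad\beta\in\mathbb R,\quad i,j\le k.\tag{5}$$

**Step 4: arbitrary functions.** Take $i=j$ in (5). By Lemma A.1, we can replace a coordinate by any measurable function of itself while keeping the others, provided it is almost surely nonzero (positive in the one-dimensional variant). If $k=1$, every measurable function of $U^0$ therefore lies in $\mathcal S$.

The same holds for $k\ge2$. By closedness, it suffices to treat functions that are constant on the cells of a finite product partition. Let $n_i\in\{1,\dots,M\}$ index the interval containing $U_i^0$.

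Replace the first coordinate by $n_1$, and coordinate $i\ge2$ by $(M^{i-1}n_i)^{1/2}$. Using (5), add the squares of the latter coordinates to the first. The first coordinate becomes

$$\zeta=\sum_{i=1}^kM^{i-1}n_i>0,$$

which determines the cell. Using (5) again, overwrite every other coordinate with $\zeta^2$. Each coordinate now determines the cell, so Lemma A.1 replaces it by its desired value.

**Step 5: zooming out.** Put $B=L_{2I}$ and $\mathcal P_n(u)=B^{\circ n}(2^{-n}u)$. Near $0$, we have $\|DB(x)\|\le2+c\|x\|$. For $u$ in a sufficiently small complex ball, induction gives

$$\|B^{\circ i}(2^{-n}u)\|\le2^{i-n+1}\|u\|,\qquad 0\le i\le n.$$

By the chain rule, the $\mathcal P_n$ are uniformly Lipschitz on this ball. For $u$ in a smaller ball of the complexification of $E$,

$$\mathcal P_{n+1}(u)=\mathcal P_n\bigl(2^nB(2^{-n-1}u)\bigr)=\mathcal P_n(u)+O(2^{-n}\|u\|^2).$$

Hence $\mathcal P_n$ converges there to an analytic map $\mathcal P(u)=u+O(\|u\|^2)$. Choose a small closed real ball $\mathcal B\subset E$ on which $\mathcal P$ is an embedding.

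Suppose $U\in\mathcal S$ takes values in $\mathcal B$. Pass to a subsequence with $s_n=2^{-i_n}\tau_n$ and $\tau_n\to\tau\in[1,2]$. Applying $L_{I/\tau}$ and then $B^{\circ i_n}$ to $W_n(X)$ gives

$$\mathcal P_{i_n}(U+o(1))\longrightarrow\mathcal P(U).$$

Since $U^0$ has a density, every distribution on $\mathcal B$ is the distribution of a function of $U^0$. Step 4 now proves (a), with the disc $\mathcal P(\mathcal B)$.

If $k=d$, this disc is a neighborhood of $0$, and $U^0$ determines $X$. Taking $U=\mathcal P^{-1}(F(X))$ proves (b).

For (c), it suffices to treat bounded $F$. For large $h$, part (b) applies to $-h^{-1}(\nabla^2\psi(0))^{-1}F$. One further step of size $h$ maps this to $F+O(1/h)$. ∎

### A.3 Proof of Theorem 4.2

We first record a monotonicity property. If $0<h\le h_{\rm cyc}(t)$, then

$$|G_t(\Phi_{t,h}(v))|\le|G_t(v)|,\tag{6}$$

with equality only at $v_c(t)$ and at the points $v_t^\pm(r)$ with $\chi_t(r)=h$.

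To see this, suppose $G_t(v)=r>0$. The step moves left, so the new value of $G_t$ is less than $r$. If $r\ge\bar r_t$, then $G_t>-r$ everywhere. If $r<\bar r_t$, then

$$\Phi_{t,h}(v)=v_t^+(r)-hr\ge v_t^-(r),$$

with equality exactly when $h=\chi_t(r)$. Negative values are handled in the same way.

**Part (a).** By (2), $G_t'(v)$ decays exponentially in $|v|$, uniformly in $t$. Two consequences follow. First, $C=\sup_{t,v}|\partial_tG_t(v)|$ is finite. Second, the set

$$\mathcal K=\{(t,h,v):0\le h\le H(t),\ hG_t'(v)\ge2\}$$

is compact. It contains no point with $v=v_c(t)$, because $H<h_{\rm div}$. Thus (6) is strict on $\mathcal K$, with a uniform decrease $\varepsilon_0>0$.

Along a trajectory, $|G_{t_n}(v_n)|$ decreases by at least $\varepsilon_0$ at each step in $\mathcal K$, and does not increase at the other steps. Changes of time add at most $CT$ in total. The number of steps in $\mathcal K$ is therefore at most $(\sup|G|+CT)/\varepsilon_0$.

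Those steps have uniformly bounded derivative. All other steps have derivative of modulus at most one. The chain rule gives the constant $L$. By Arzelà–Ascoli, a weak limit of the output distributions is again an $L$-Lipschitz image of the Gaussian, so its support is connected.

**Part (c).** We first realize maps into a neighborhood of $v_c(t_*)$. We use the one-dimensional variant of Theorem 5.1(b), with $\psi'(x)=G_{t_*}(v_c(t_*)+x)$, together with Lemma 3.2. The function $\psi$ is not quadratic, since $G_{t_*}$ is bounded.

If the mixture is symmetric, then $v_c=0$ and all steps are odd. Apply the theorem to $X=|Z|$ and extend by oddness. Conversely, every realizable map is odd almost everywhere.

If the mixture is not symmetric, $v_c$ is nonconstant on every time interval. Otherwise, for some fixed $v$,

$$\sum_i\pi_il_ie^{al_iv-a^2l_i^2/2}=0$$

on an interval of values of $a$, and hence for all real $a$. If $v\ne0$, a single nonzero term dominates as $a\to\infty$, which is impossible. If $v=0$, linear independence of the functions $e^{-a^2r^2/2}$ gives $\sum_{|l_i|=r}\pi_il_i=0$ for every $r>0$. This says that the mixture is symmetric.

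We can thus choose $t_1>t_*$, arbitrarily close to $t_*$, with $H(t_1)>0$ and $v_c(t_1)\ne v_c(t_*)$. Condition on $|Z|\le R$, where $R$ is large. Many small steps at time $t_1$ map this interval diffeomorphically to one side of $v_c(t_*)$. The resulting variable, minus $v_c(t_*)$, has a density, has constant sign, and determines $Z$. Theorem 5.1(b) applies to it. Now let $R\to\infty$.

It remains to enlarge the neighborhood to $J$. Suppress the index $t_*$, and fix $h\in(h_{\rm div},H)$. Since $\Phi_h'(v_c)<-1$, we can shrink the neighborhood to an interval $I$, centered at $v_c$, with $\Phi_h(I)\supset I$. The closure $J_h$ of $\bigcup_n\Phi_h^{\circ n}(I)$ is then an interval that $\Phi_h$ maps into itself.

Let $r_h$ be the smallest positive root of $\chi(r)=h$. Whenever $0<r<r_h$,

$$\Phi_h(v^+(r))<v^-(r),\qquad\Phi_h(v^-(r))>v^+(r).$$

Thus, if $J_h$ contains $[v^-(r),v^+(r)]$, it contains a strictly larger interval of the same form. By closedness, it contains $[v^-(r_h),v^+(r_h)]$. Moreover, $r_h\uparrow r_*$ as $h\uparrow H$.

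Every measurable $F:\mathbb R\to J$ is therefore a limit of finite-valued maps, each taking its values in some $\Phi_h^{\circ n}(I)$. Choose preimages of these values in $I$, respecting oddness in the symmetric case. Approximate the resulting map into $I$, and append the $n$ steps.

**Part (b).** Suppose $H(t)>h_{\rm cyc}(t)$. If $h_{\rm cyc}(t)=h_{\rm div}(t)$, part (c) gives a two-point distribution. If $t=T$, we first decrease $t$ slightly, using continuity of $H$ and $h_{\rm div}$.

Otherwise, put $h=h_{\rm cyc}(t)<h_{\rm div}(t)$ and $\Phi=\Phi_{t,h}$. The analytic function $\chi_t$ exceeds $h$ near both ends of its domain. It therefore attains the value $h$ at a nonempty finite set of points.

Orbits of $\Phi$ are bounded, because each step moves toward $v_c$ by a bounded amount. Along an orbit, $|G_t|$ converges by (6), so equality holds in (6) at every accumulation point. These points belong to a finite set of fixed points of $\Phi^{\circ2}$. Hence $\Phi^{\circ2n}$ converges pointwise to a finite-valued map $F$, which is realizable by Lemma 3.2.

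Near $v_c$ we have $F=v_c$, since $h<h_{\rm div}$. At a minimizer $r$ of $\chi_t$, put $\alpha_\pm=1/G_t'(v_t^\pm(r))$. Differentiating $r\chi_t(r)$ gives $h=\alpha_++\alpha_-$. Therefore

$$(\Phi^{\circ2})'(v_t^+(r))=(1-h/\alpha_+)(1-h/\alpha_-)=1.$$

For $v$ slightly larger than $v_t^+(r)$, this and (6) give $v_t^+(r)\le\Phi^{\circ2}(v)\le v$. Thus $F(v)>v_c$ on an interval, and $F(Z)$ has at least two atoms.

Finally, suppose the mixture is symmetric and $H<h_{\rm div}$ everywhere. By compactness, some $\rho>0$ satisfies $H(t)G_t'(v)\le2$ for all $t$ and all $|v|\le\rho$. Every admissible step fixes $0$ and is 1-Lipschitz on $[-\rho,\rho]$. Hence $|S(z)|\le|z|$ there, and the bound passes to limits in probability. ∎

### A.4 Proof of Theorem 4.3

For (a), repeat the first part of the proof of Theorem 4.2(c), using Theorem 5.1(c) in place of Theorem 5.1(b).

For (b), we have $G_t>0$, which gives $S(z)\le z$. Fix a time and write $G=G_t$. By (2), as $p\to-\infty$,

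$$G(p)\to0,\qquad\frac{G'(p)}{G(p)}\to b,\qquad\frac{G''(p)}{G'(p)}\to b,\qquad b=a_t\min_{l_i>0}l_i>0.$$

Let $\mathcal S'$ be the set of limits in probability of $(W_n(Z)-p_n)/s_n$, where the $W_n$ are words, $p_n\to-\infty$, and $0<s_n\to0$. This set is closed under convergence in probability and under positive scaling.

For $\theta\le1$, the step $\Phi$ of size $(1-\theta)/G'(p)$ satisfies $\Phi(p)\le p$. As $p\to-\infty$ and $s\to0$, it also satisfies

$$\Phi(p+su)-\Phi(p)=\theta su-(1-\theta)s^2u^2\left(\frac b2+o(1)\right),\tag{7}$$

uniformly for bounded $u$. The choice $\theta=-1$ shows that $\mathcal S'$ is closed under negation. The choice $\theta=\alpha s$, with new scale $s^2$, shows that it is closed under $u\mapsto\alpha u-bu^2/2$. It is therefore closed under $\mathcal C_2$.

To obtain a starting element, put $\tau(v)=\int_v^0dw/G(w)$. This is a decreasing bijection of $\mathbb R$. Write $\phi=\tau^{-1}$. The time-$r$ flow of $\dot v=-G(v)$ is $v\mapsto\phi(r+\tau(v))$, and it is a locally uniform limit of words, by convergence of Euler's method. Since $\phi'=-G(\phi)$ and $(\log|\phi'|)'=-G'(\phi)\to0$,

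$$\frac{\phi(r+\tau(Z))-\phi(r)}{G(\phi(r))}\longrightarrow-\tau(Z)\qquad\text{as }r\to\infty.$$

Thus $-\tau(Z)\in\mathcal S'$. This variable is almost surely nonzero and determines $Z$, so Lemma A.1 gives $-F(Z)\in\mathcal S'$.

Finally, take $\theta=-1/s$ in (7). Its right side becomes $-u+O(s)$. This last step produces $F(Z)+o(1)$ up to a deterministic constant, and Lemma 3.2 completes the proof. ∎

### A.5 Proof of Theorem 5.2

Fix $t=t_*$, and put $x=\Sigma_t^{1/2}z$ and $m_i=\gamma_t\Sigma_t^{-1}(\mu_i-\mu_y)$. Then (1) becomes gradient descent on

$$\psi(x)=\log\sum_i\pi_i\exp\left(\langle x,m_i\rangle-\tfrac12m_i^\top\Sigma_tm_i\right).$$

This function is convex and analytic, with Lipschitz gradient. The interior condition makes it coercive with positive definite Hessian, so it has a unique minimizer $x_c$. That condition also forces $K\ge d+2$.

Let $q$ be the posterior weights at $x_c$. Then

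$$\sum_iq_im_i=0,\qquad\nabla^2\psi(x_c)=\sum_iq_im_im_i^\top,\qquad\mathcal T:=\nabla^3\psi(x_c)=\sum_iq_im_i^{\otimes3}.$$

Call $(q,m)$ *good* if this Hessian has distinct positive eigenvalues and, in its eigenbasis, $\mathcal T_{ijj}\ne0$ for all $i,j$. By Theorem 5.1 and Lemma 3.2, it suffices to prove goodness for almost all parameters.

The parameters $(\pi,m)$ are a smooth function of $(q,m,x_c)$, where $q$ lies in the open simplex, $x_c\in\mathbb R^d$, and $m$ lies in

$$\mathcal V_q=\Bigl\{m:m_y=0,\ \sum_iq_im_i=0\Bigr\}.$$

Both parameter spaces have dimension $(K-1)(d+1)$, so this function maps null sets to null sets. It is therefore enough to show, for each $q$, that almost every $m\in\mathcal V_q$ is good.

There are $K-2\ge d$ free vectors, so almost every $m$ spans $\mathbb R^d$. Almost every $m$ also has $\mathcal T\ne0$. Indeed, $\mathcal T$ is polynomial in $m$. Label three non-target components $1,2,3$, and take

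$$m_1=\alpha e_1,\qquad m_2=\beta e_1,\qquad m_3=-\frac{q_1\alpha+q_2\beta}{q_3}e_1,$$

with all other vectors zero. Then $\mathcal T_{111}$ has a nonzero $\alpha^2\beta$ coefficient.

Fix a spanning $m$ with $\mathcal T\ne0$. We show that $Am=(Am_i)_i$ is good for almost every matrix $A$. After a linear change of $m$, we may assume that its Hessian is $I$. Write a singular value decomposition $A=ODR$, and let $r_i$ be the rows of $R$. The Hessian of $Am$ is $OD^2O^\top$. In its eigenbasis, the required third derivatives are

$$D_{ii}D_{jj}^2\,\mathcal T(r_i,r_j,r_j).$$

None of the functions $R\mapsto\mathcal T(r_i,r_j,r_j)$ vanishes identically on the orthogonal group. For $i=j$, this follows from $\mathcal T\ne0$. For $i\ne j$, vanishing would make the cubic $\mathcal T(r,r,r)$ have zero tangential gradient on the unit sphere. The cubic would then be constant there and, being odd, zero.

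Flipping the sign of a row exchanges the two components of the orthogonal group and preserves the zero sets. Thus these analytic functions are nonzero almost everywhere. Almost every $D$ has distinct positive entries, so $Am$ is good for almost every $A$.

By Fubini's theorem, there is an invertible $A$ such that $Am$ is good for almost every $m\in\mathcal V_q$. Since $A$ acts as a linear automorphism of $\mathcal V_q$, almost every $m\in\mathcal V_q$ is good. ∎
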